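\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sstar}{s^{\ast}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Doubling Adam's Precision Wall on Diagonally Rescaled\\
Strongly Convex Problems: No Constant, One Square Root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The precision wall of an optimizer is the steepest power-law decay at which it recovers the weakest direction in $T$ steps. Kyo raises Adam's wall by tuning the constant $c$ in its denominator. We ask how the wall grows with $T$ once that constant is gone. Take a smooth strongly convex loss and rescale its coordinates by a power law with $n$ levels. For fixed decays $\beta_1^2<\beta_2<1$ and a small enough fixed step, we prove that the wall is $\log_n T+O(1)$ for every fixed $c>0$ and $2\log_n T+O(1)$ for $c=0$. The reason is a bound on Adam's loss floor that does not depend on the rescaling. With $c=0$ and a geometric schedule, the same bound gives convergence from every start in $O(\sqrt\kappa\log(1/\delta))$ steps to relative loss $\delta$, where $\kappa$ is the squared ratio of the scales. The hidden factor depends on the loss, the dimension and the decays, and is exponential in $n$. The same rate holds on matrix sensing near the solution, if the starting factor has orthogonal columns. For $c=0$ no nonincreasing schedule improves the exponent. On two-dimensional quadratics, with polynomially small random rounding errors, a polynomial cap on the step and a sign condition on the first gradient, any fixed nonzero coupling forces $\kappa^{1/2-o(1)}$ steps and a rotation forces $\kappa^{1-o(1)}$, while the uncoupled problem takes $O(\log\kappa)$.
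\end{abstract}

\section{Introduction}
\label{sec:intro}

When curvature decays across directions as a power law, a fixed budget is enough for some exponents and too short for others. Kyo~\cite{kyo-break} calls the dividing exponent the precision wall, and raises it by making Adam's constant $c$ large enough to dominate the denominator. Adam~\cite{adam} is then momentum descent with step $\eta/c$, and the weakest direction takes time proportional to the condition number. With $n$ levels and decay exponent $s$ that number is of order $n^s$. The wall is therefore $\log_n T$ plus an intercept, and tuning $c$ moves the intercept.

We ask what sets the slope. The same paper mentions a rough travel cap on logistic regression, about two units above its best measured wall. A cap of this kind comes from Adam's bounded steps. The weakest parameters lie about $n^{s/2}$ from their targets and move by $O(\eta)$ per step, so the cap is $2\log_n T+O(1)$. It is not clear that Adam can approach it, because the strong directions keep oscillating and their oscillation enters the weak directions' gradients~\cite{kyo-floor}.

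Our main result is that Adam without its constant reaches this cap, up to an additive constant, on every smooth strongly convex loss rescaled along the coordinate axes (Section~\ref{sec:main}). It needs a small enough fixed step and $\beta_1^2<\beta_2<1$, which includes the default decays. The coordinates may be strongly coupled, and the loss need not be close to a quadratic. For a fixed loss, step and accuracy, the number of steps is of order $\sqrt\kappa+c\kappa$, with $\kappa=n^s$. Kyo's rule works on the second term, and setting $c=0$ leaves the first. The proof uses a potential that takes a maximum over all partial minimizations of the loss. It also gives a local rate $1-\Omega(\kappa^{-1/2})$ on matrix sensing from a factor with orthogonal columns.

A decaying schedule could start with large steps and so escape the travel cap. On separable quadratics it does. We show that one nonzero coupling between a strong and a weak coordinate prevents this, for every nonincreasing schedule with a polynomially bounded first step (Section~\ref{sec:lower}). This lower bound is for $c=0$ on quadratics, and assumes small random rounding errors and a sign condition on the first gradient. In two dimensions it meets the upper bounds up to $\kappa^{o(1)}$. The wall has slope $1$ after a rotation, slope $2$ under coupling, and grows at least linearly in $T$ without coupling.

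Section~\ref{sec:setup} fixes the problem and the wall, and Section~\ref{sec:floor} builds the potential. Sections~\ref{sec:main}--\ref{sec:lower} state the results. Discussion, related work and limitations follow, and the proofs are in the appendices.

\section{Problem and Measurement}
\label{sec:setup}

\textbf{The problem.}
Let $F:\R^d\to\R$ be $\mu$-strongly convex with a $1$-Lipschitz gradient and minimum $F(y_\ast)=0$. We minimize
\begin{equation}
\label{eq:f}
f(x)=F(Sx),\qquad S=\diag(q_1,\dots,q_d),\qquad \kappa^{-1/2}\le q_i\le 1 .
\end{equation}
In the \emph{power-law family} the coordinates form $n\ge2$ blocks and block $j$ has scale $j^{-s/2}$, so $\kappa=n^s$. The handwritten-digits problem of~\cite{kyo-break} is of this form if its Haar rotation is replaced by the identity. There $F$ is the penalized cross-entropy on whitened features, up to normalization. Subscripts on iterates count steps and superscripts select coordinates or blocks. We write $|\cdot|$ for the Euclidean or Frobenius norm.

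\textbf{The wall.}
In the power-law family, start at $x_1=0$, put $y_t=Sx_t$, and suppose no block of $y_\ast$ vanishes. The error and the wall after $T$ steps are
\[
e(s)=\max_j \frac{|y_{T+1}^j-y_\ast^j|}{|y_\ast^j|},\qquad \sstar(T)=\inf\{s\ge0: e(s)>0.05\}.
\]
Kyo reads the weakest direction alone. Corollary~\ref{cor:wall} holds under either reading. Section~\ref{sec:lower} needs the maximum, since one tuned step can put any single coordinate on its target.

\textbf{The optimizer.}
Fix $\beta=(\beta_1,\beta_2)$ with $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$. For a scalar sequence $h$ put
\[
\ip{h}_t=\frac{1-\beta_1}{1-\beta_1^t}\sum_{k<t}\beta_1^k h_{t-k},\qquad
\|h\|_t^2=\frac{1-\beta_2}{1-\beta_2^t}\sum_{k<t}\beta_2^k h_{t-k}^2,\qquad
\Phi_t(h)=\frac{\ip{h}_t}{\|h\|_t},
\]
with sums from $k=0$ and $0/0=0$. With $g_t=\nabla f(x_t)$ the update is
\begin{equation}
\label{eq:adam}
x_{t+1}^i=x_t^i-\eta_t\,\frac{\|g^i\|_t}{\|g^i\|_t+c}\,\bigl(\Phi_t(g^i)+w_t^i\bigr),
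\end{equation}
where the fraction is $1$ if $c=0$. The $w_t^i$ model rounding errors, and $w=0$ is Adam with bias correction. Unless stated otherwise they are arbitrary numbers in $[-\frac12,\frac12]$. We use two constants that depend only on the decays:
\[
B=\bigl[(1-\beta_2)(1-\beta_1^2/\beta_2)\bigr]^{-1/2},\qquad C_\beta=3B\,(1-\sqrt{\beta_2})^{-3/2}.
\]

\section{A Loss Floor That Ignores the Scales}
\label{sec:floor}

The descent lemma shows that the loss falls while $|\nabla f|$ is large compared with $\eta$. This allows a floor of order $\kappa\eta^2$. A fixed accuracy would then need $\eta\lesssim\kappa^{-1/2}$, and the weakest block would take $\kappa$ steps to arrive. The trouble is that a strong coordinate can add $\eta^2$ to the loss in one step, which hides the small gain of a weak one. Two lemmas, derived in Appendix~\ref{app:lemmas}, remove the factor $\kappa$ from the floor.

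\textbf{Adam outside a dead zone.}
A coordinate moves downhill at nearly full speed once its gradient exceeds a multiple of $\eta_t$.

\begin{lemma}
\label{lem:sign}
Suppose $\beta_2^{1/4}\le\eta_{l+1}/\eta_l\le1$ for all $l$, and $|h_l-h_t|\le\Lambda(\eta_l+\dots+\eta_t)$ for all $l<t$. Then for $|w|\le\frac12$ the number $u=\Phi_t(h)+w$ satisfies $|u|\le2B$ and
$h_tu\ge\frac12|h_t|-C_\beta\Lambda\eta_t$.
\end{lemma}

\textbf{The potential.}
Split the coordinates into $n$ blocks. For $I\subseteq[n]$, let $F_I(y)$ be the minimum of $F$ when the blocks in $I$ vary and the others stay as in $y$. We need less than strong convexity.

\begin{enumerate}
\item[(PL)] $F$ is convex, with a $1$-Lipschitz gradient and minimum $0$. For some $\mu\in(0,1]$, every restriction $G$ of $F$ obtained by freezing some blocks attains its minimum and obeys $G-\min G\le|\nabla G|^2/(2\mu)$.
\end{enumerate}

\noindent The loss in~\eqref{eq:f} satisfies (PL). So does every positive semidefinite quadratic form with Hessian at most the identity, with $\mu$ the least nonzero eigenvalue among its principal submatrices. Given $N,\tau\ge1$, define
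\begin{equation}
\label{eq:psi}
\Psi(y,\eta)=\max_{I\subseteq[n]}\bigl\{F_I(y)+b_{|I|}\,\eta^2\bigr\},\qquad
b_k=(\tau+N^2+4nN)^2\Bigl(\frac{52N^2}{\mu}\Bigr)^k,\qquad K=b_n .
\end{equation}
Note that $F\le\Psi\le F+K\eta^2$.

\begin{lemma}
\label{lem:pot}
Assume (PL) and let $\underline\alpha\in[0,1]$. Suppose block $j$ moves to $\tilde y^j=y^j-\eta\alpha_ju^j$, where
\[
0\le\alpha_j\le1,\qquad |u^j|\le N,\qquad \ip{\nabla_jF(y),u^j}\ge\tfrac12|\nabla_jF(y)|-\tau\eta ,
\]
and $\alpha_j\ge\underline\alpha$ whenever $|\nabla_jF(y)|\ge\tau\eta$. Then for $0<\tilde\eta\le\eta$,
\[
\Psi(\tilde y,\tilde\eta)\le\max\bigl\{\Psi(y,\eta)-\underline\alpha\,\eta^2,\ K\tilde\eta^2\bigr\}.
\]
\end{lemma}

A maximizing set $I$ plays the role of the oscillating blocks. Their motion does not change $F_I$. They are close to their conditional optimum, since otherwise the empty set would give a larger value. Every other block has a large gradient, since otherwise adding it to $I$ would give a larger value. So every other block moves downhill for $F_I$, however slowly, and nothing offsets its gain. The floor $K\eta^2$ does not involve the speeds $\alpha_j$.

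\section{Main Result: Removing the Constant Doubles the Wall}
\label{sec:main}

\begin{theorem}
\label{thm:upper}
There is $K=K(d,\mu,\beta)$ such that the following hold for update~\eqref{eq:adam} on problem~\eqref{eq:f}, for every $S$ and every start.
\begin{enumerate}
\item[(a)] With any constant step $\eta>0$ and any $c\ge0$, we have $f(x_t)\le f(x_1)+K\eta^2$ for all $t$, and
\[
f(x_t)\le K\eta^2\qquad\text{for all }\ t\ge1+\frac{f(x_1)}{\eta^2}\Bigl(\sqrt\kappa+\frac{c\,\kappa}{\eta}\Bigr).
\]
\item[(b)] If $c=0$, $\eta_1^2\ge f(x_1)$ and $1-\frac1{4K\sqrt\kappa}\le\eta_{t+1}/\eta_t\le1$, then $f(x_t)\le2K\eta_t^2$ for all $t$.
\end{enumerate}
One can take $K\le C(\beta)\,d^2(208B^2/\mu)^d$. If $c=0$ and the $q_i$ take only $n$ values, one can instead take $K\le C(\beta)\,d^3(208B^2d/\mu)^n$.
\end{theorem}

With $\eta_1^2=f(x_1)$ and the fastest schedule in (b), the loss is at most $\delta f(x_1)$ after $2K\sqrt\kappa\ln(2K/\delta)$ steps. The square root does not come from momentum, since $\beta_1=0$ is allowed. For a fixed number of levels, $K$ is polynomial in $d$ and $1/\mu$.

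\begin{corollary}
\label{cor:wall}
Fix $F$, its blocks and $\beta$ in the power-law family, and run Adam with $w=0$. There is $\eta_0>0$ such that, for every fixed step $\eta\le\eta_0$, as $T\to\infty$,
\[
\sstar(T)=\begin{cases}\log_nT+O(1)&\text{for every fixed }c>0,\\[2pt] 2\log_nT+O(1)&\text{for }c=0.\end{cases}
\]
The upper bounds hold for every fixed $\eta>0$. The first line also holds if $c$ varies with $s$ between two positive constants.
\end{corollary}

The last sentence covers Kyo's rule $c=\eta h_{\max}/36$, because the largest curvature $h_{\max}$ lies in $[\mu,1]$.

\textbf{Without the dimension.}
Under diagonal dominance a weighted maximum norm can replace the potential.

\begin{proposition}
\label{prop:dom}
Let $f(x)=\frac12x^\top Hx$ with $H\succ0$. Suppose weights $\theta_i\in[1,R]$ satisfy $\sum_{j\ne i}|H_{ij}|\theta_j\le\nu H_{ii}\theta_i$ for all $i$, with $0\le\nu<1$. Put $K'=32BC_\beta/(1-\nu)$. If $c=0$, $\eta_1\ge|x_1|_\infty$ and $\eta_{t+1}=(1-\frac1{4RK'})\eta_t$, then $|x_t|_\infty\le RK'\eta_t$ for all $t$.
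\end{proposition}

If $H=SWS$ with $W$ diagonally dominant, the weights $\theta_i=1/q_i$ give $R=\sqrt\kappa$, and the rate does not depend on $d$. If $H$ itself is diagonally dominant, then $R=1$ and the rate depends on neither $d$ nor $\kappa$. Appendix~\ref{app:main} proves the three statements of this section.

\textbf{What is new.}
A square root first appears in Das et al.~\cite{das}. They treat quadratics, random starts and a modified method with no momentum, a tuned $\beta_2$ and a denominator term built from the first gradient. Theorem~\ref{thm:upper} treats Adam itself, with fixed decays, from every start and on all smooth strongly convex losses. The price is a larger factor $K$. For diagonally dominant $H$, their effective condition number is $O(\min(d\sqrt{d\kappa},\kappa))$, and they leave a sharper analysis open. For Adam with a decaying step, Proposition~\ref{prop:dom} makes it $O(1)$ at fixed $\nu$ and $\beta$.

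\section{Matrix Sensing from Orthogonal Columns}
\label{sec:sensing}

The main problem in~\cite{kyo-break} is
\[
\mathcal L(U)=\frac1m\sum_{k=1}^m\ip{A_k,UU^\top-M^\ast}^2,\qquad U\in\R^{V\times D},\qquad M^\ast=Q\Sigma^2Q^\top,
\]
where the $A_k$ are symmetric, $Q$ has $D$ orthonormal columns and $\Sigma=\diag(j^{-s/2})$. Here $\kappa=D^s$. The loss does not change under $U\mapsto UO$ for orthogonal $O$, but Adam's path does. At the solution $Q\Sigma$, the Gauss--Newton model is a fixed quadratic form with column $j$ rescaled by $j^{-s/2}$. So it has the structure of~\eqref{eq:f}.

\begin{theorem}
\label{thm:sensing}
Suppose the measurements are injective on $\mathcal T=\{QY^\top+YQ^\top:Y\in\R^{V\times D}\}$. There are $\delta,C,K>0$, depending only on the $A_k$, $Q$ and $\beta$, such that the following holds for every $s\ge1$. Let $U_1$ have orthogonal columns in order of decreasing norm, and let $|U_1U_1^\top-M^\ast|\le\eta_1\le\delta/\kappa$. Then Adam with $c=0$, $w=0$ and $\eta_{t+1}=(1-\frac1{4K\sqrt\kappa})\eta_t$ satisfies
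\[
|U_tU_t^\top-M^\ast|\le C\eta_t\qquad\text{for all }t.
\]
\end{theorem}

The injectivity holds almost surely for Gaussian measurements with $m\ge VD$, which includes Kyo's $m=1.5\,VD$. Any factor can be given ordered orthogonal columns by one singular value decomposition, without changing $UU^\top$. Under Kyo's rule the weakest direction relaxes at rate $36h_{\min}/h_{\max}=O(1/\kappa)$. After one rotation of the factor, Adam without a constant has rate $\Omega(1/\sqrt\kappa)$. The proof is in Appendix~\ref{app:sensing}.

\section{What Coupling and Rotation Cost}
\label{sec:lower}

\textbf{A bound for every nonincreasing schedule.}
Let $f(x)=\frac12x^\top Hx$, and suppose $H\succ0$ has positive row sums $r_i$. Flipping the signs of coordinates, which commutes with Adam, may be used to arrange this. Put $P=\diag(r_i)^{-1}H$ and $\osc(x)=\max_ix^i-\min_ix^i$. Suppose
\begin{equation}
\label{eq:omega}
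\osc(Px)\le\omega\osc(x)\qquad\text{for all }x .
\end{equation}
When $\omega$ is small, all coordinates see nearly the same gradient sequence up to positive factors. Adam at $c=0$ ignores those factors. It therefore moves all coordinates together, which does not reduce $\osc(x)$.

\begin{theorem}
\label{thm:lower}
Assume~\eqref{eq:omega} and $0<\sigma\le\omega\le\frac12$. Run~\eqref{eq:adam} with $c=0$ and the $w_t^i$ independent and uniform on $[-\sigma,\sigma]$. Suppose the entries of $Hx_1$ are all positive or all negative. Let $(\eta_t)$ be any deterministic, positive, nonincreasing schedule with $\eta_1\le\omega\osc(x_1)/\sigma$. Then with probability at least $1-\sigma$,
\[
\osc(x_t)\ge\tfrac12\osc(x_1)\qquad\text{for all }\ t\le\omega^{-1}\exp\bigl(-C\sqrt{\ln(1/\sigma)}\bigr),
\]
where $C$ depends only on $d$ and $\beta$.
\end{theorem}

The schedule may depend on $H$ and $x_1$. The rounding errors are too small to slow the method directly: over this horizon their total size is a small fraction of $\osc(x_1)$. They serve only to make one escape route unlikely. To move quickly along the weak direction, Adam needs small denominators, so the strong mode must stay quiet while they decay. During that time the strong mode is unstable and amplifies any rounding error. Appendix~\ref{app:lower} makes this precise. The sign condition excludes starts from which a tuned first step can remove the slow error at once.

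\textbf{Two dimensions.}
Fix a $2\times2$ matrix $0\prec W\preceq I$, an orthogonal $Q$ and a target $y_\ast$ with nonzero entries. Consider
\[
f(x)=\tfrac12(y-y_\ast)^\top W(y-y_\ast),\qquad y=\diag(1,\kappa^{-1/2})\,Q^\top x,\qquad x_1=0 .
\]
Fix $p\ge2$, and take $c=0$ and rounding errors as in Theorem~\ref{thm:lower} with $\sigma=\kappa^{-p}$. Let $T(\kappa)$ be the least budget for which some deterministic nonincreasing schedule with $\eta_1\le\kappa^{p-1}$ gives $e\le0.05$ with probability at least $\frac12$.

\begin{corollary}
\label{cor:two}
As $\kappa\to\infty$, $T(\kappa)$ obeys the bounds in Table~\ref{tab:two}.
\end{corollary}

\begin{table}[ht]
\centering
\small
\caption{Adam without a constant, under its best nonincreasing schedule. The last column inverts the third, with $\kappa=2^s$. Here $v=Wy_\ast$.}
\label{tab:two}
\begin{tabular}{llll}
\toprule
Case & Condition & Steps $T(\kappa)$ & Wall \\
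\midrule
Separable & $Q=I$, $W_{12}=0$ & $O(\log\kappa)$ & $\Omega(T)$\\
Coupled & $Q=I$, $W_{12}v^1v^2>0$ & between $\kappa^{1/2-o(1)}$ and $O(\kappa^{1/2})$ & $(2+o(1))\log_2T$\\
Rotated & no entry of $Q$ is $0$, $v^1\ne0$ & between $\kappa^{1-o(1)}$ and $O(\kappa\log\kappa)$ & $(1+o(1))\log_2T$\\
\bottomrule
\end{tabular}
\end{table}

The coupling $W_{12}$ may be any fixed nonzero number. For a standard Gaussian target, the condition in the second row then holds with probability above $\frac12$, because $v^1$ and $v^2$ have covariance $W_{12}\operatorname{tr}W$. Adding uncoupled coordinates places this example in the power-law family for any $n$. So under the assumptions of this section, the exponent $\frac12$ in Theorem~\ref{thm:upper} is optimal.

\section{Discussion}
\label{sec:discussion}

\textbf{What sets the slope.}
Kyo concludes that the rule raises the wall through its step and not through normalization. That describes the regime in which $c\kappa/\eta$ dominates in Theorem~\ref{thm:upper}(a). Once $c\le\eta/\sqrt\kappa$ the other term takes over, and normalization doubles the slope. This requires the scales to lie along the coordinate axes. Kyo's logistic problems are rotated, and the defaults there stay well below the travel cap, in line with the last row of Table~\ref{tab:two}.

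\textbf{Why a square root.}
In the coupled case, the oscillation contributes about $\eta\kappa^{-1/2}$ to the weak coordinate's gradient. The effective step on that coordinate is then of order $\kappa^{1/2}$, whatever $\eta$ is, against a curvature of $1/\kappa$. A larger $\eta$ raises the numerator and the denominator together.

\textbf{An open point.}
On matrix sensing, Kyo's cosine-scheduled default beats the stability limit of fixed-step momentum. A drift of the factor toward orthogonal columns could explain this, in view of Theorem~\ref{thm:sensing}. We have not proved that such a drift occurs.

\section{Related Work}
\label{sec:related}

\textbf{Walls and floors.}
The precision wall was introduced in~\cite{kyo-wall}. The leak of strong oscillations into weak denominators was identified in~\cite{kyo-floor}, and the adaptive edge of stability in~\cite{cohen}. That leak is the idea behind Theorem~\ref{thm:lower}. We add a proof that it persists under all nonincreasing schedules, in the setting of Section~\ref{sec:lower}, and an upper bound showing that it costs only a square root on problem~\eqref{eq:f}.

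\textbf{Adam and the condition number.}
Section~\ref{sec:main} compares our upper bounds with those of Das et al.~\cite{das}, whose factor for general quadratics is polynomial in $d$. Dereich et al.~\cite{dereich} obtain a local square-root rate from tuned momentum with a positive constant. Balles et al.~\cite{balles} relate sign descent to the axis alignment of the Hessian, and Kunstner and Bach~\cite{kunstner} derive its scaling laws on a diagonal power-law model. Ma et al.~\cite{ma} prove a lower bound linear in $\kappa$ for sign descent with nonincreasing steps, from a specially chosen start. Theorem~\ref{thm:lower} covers both of Adam's moments and an open set of starts, but it needs rounding errors. Schedules that mix large and small steps can exploit separated scales~\cite{kelner}, and lie outside that theorem.

\textbf{Low-rank recovery.}
Rates free of $\kappa$ are known for scaled gradient descent on matrix sensing~\cite{tong} and for simplified Muon on fully observed factorization~\cite{ma}. Theorem~\ref{thm:sensing} is a statement about Adam and does not improve on those methods. Singh~\cite{singh} studies how Adam depends on the basis of the factors.

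\textbf{Tools.}
Comparisons of Adam with sign descent like Lemma~\ref{lem:sign} are standard; see~\cite{zhang}. Geometric schedules for normalized steps were analyzed by Goffin~\cite{goffin}. Lemma~\ref{lem:pot} is in the spirit of the boundedness theorems for the perceptron~\cite{block} and for products of projections~\cite{meshulam}, which proceed by induction on the dimension. We have not seen the potential~\eqref{eq:psi} elsewhere.

\section{Limitations}
\label{sec:limitations}

\begin{enumerate}
\item \textbf{Constants.} $K$ is exponential in the number of levels, and $\eta_0$ is correspondingly small. The results give slopes, not numerical forecasts at the budgets of~\cite{kyo-break}. We ran no experiments.
\item \textbf{Matrix sensing.} Theorem~\ref{thm:sensing} is local. Its start already has a small relative error in the weakest direction, so it gives a rate and not a wall from a random start.
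\item \textbf{The lower bound.} It is for $c=0$ and uses random rounding errors. It is tight in the two-dimensional cases of Table~\ref{tab:two}. For a densely coupled loss with more than two levels, we determine the slope only at a fixed step.
\item \textbf{Other settings.} We do not treat minibatch noise, warm-up, Shampoo or zeroth-order estimates.
\end{enumerate}

\appendix

\section{Derivation of Lemmas~\ref{lem:sign} and~\ref{lem:pot}}
\label{app:lemmas}

\textbf{Facts about the averages.}
The weights in $\ip{\cdot}_t$ and in $\|\cdot\|_t^2$ each sum to one. The weight of $h_t^2$ is at least $1-\beta_2$. By Cauchy--Schwarz, $\ip{h}_t^2\le\|h\|_t^2(1-\beta_2)^{-1}\sum_k(\beta_1^2/\beta_2)^k$. Hence
\begin{equation}
\label{eq:B}
|h_t|\le B\|h\|_t,\qquad|\ip{h}_t|\le B\|h\|_t,\qquad|\Phi_t(h)|\le B .
\end{equation}
Multiplying a sequence by a positive number does not change $\Phi_t$. If $\|h\|_t>0$, then for any sequence $\tilde h$,
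\begin{equation}
\label{eq:diff}
\Phi_t(\tilde h)-\Phi_t(h)=\frac{\ip{\tilde h-h}_t-\Phi_t(\tilde h)\bigl(\|\tilde h\|_t-\|h\|_t\bigr)}{\|h\|_t},
\qquad\text{so}\quad
|\Phi_t(\tilde h)-\Phi_t(h)|\le\frac{2B\|\tilde h-h\|_t}{\|h\|_t}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
The bound on $|u|$ follows from~\eqref{eq:B} and $B\ge1$. Assume $h_t\ne0$, since otherwise the rest is trivial. The hypotheses give $|h_{t-k}-h_t|\le\Lambda(k+1)\beta_2^{-k/4}\eta_t$. The weight of lag $k$ in $\|\cdot\|_t^2$ is at most $\beta_2^k$, so
\[
\|h-h_t\|_t^2\le\Lambda^2\eta_t^2\sum_{k\ge0}(k+1)^2\beta_2^{k/2}\le2\Lambda^2\eta_t^2(1-\sqrt{\beta_2})^{-3}.
\]
Apply~\eqref{eq:diff} with the constant sequence $h_t$ in the denominator. This gives $|\Phi_t(h)-\sgn h_t|\le C_\beta\Lambda\eta_t/|h_t|$. Finally, $h_tw\ge-|h_t|/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
Write $\Psi=\Psi(y,\eta)$. The term $I=[n]$ in $\Psi(\tilde y,\tilde\eta)$ equals $K\tilde\eta^2$. Fix any other $I$, with $k=|I|$. It suffices to show that $F_I(\tilde y)+b_k\eta^2\le\Psi-\underline\alpha\eta^2$. Define the slack $\Gamma$ and a radius $R$ by
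\[
\Gamma=\Psi-F_I(y)-b_k\eta^2\ge0,\qquad R^2=\max\{\Gamma,\,b_k\eta^2\}.
\]
By the choice of $b_0$, we have $R\ge(\tau+N^2+4nN)\eta$.

Let $z$ attain the minimum in $F_I(y)$ and put $p=\nabla F(z)$. The blocks of $p$ in $I$ vanish, so $\ip{p,y-z}=0$. Since $F$ is convex with a $1$-Lipschitz gradient, and $F(y)\le\Psi$,
\[
|\nabla F(y)-p|^2\le2\bigl(F(y)-F(z)\bigr)\le2(\Gamma+b_k\eta^2)\le4R^2 .
\]
Thus $\ip{p^j,u^j}\ge\frac12|p^j|-R-2NR-\tau\eta$ for each $j$. Evaluate $F$ at the point that agrees with $z$ on $I$ and with $\tilde y$ elsewhere. Smoothness and $\alpha_j^2\le\alpha_j$ give
\begin{equation}
\label{eq:step}
F_I(\tilde y)\le F_I(y)-\eta\sum_{j\notin I}\alpha_j\Bigl(\ip{p^j,u^j}-\tfrac12N^2\eta\Bigr)
\le F_I(y)-\eta\sum_{j\notin I}\alpha_j\Bigl(\tfrac12|p^j|-4NR\Bigr).
\end{equation}

Suppose first that $R^2=\Gamma$. Then~\eqref{eq:step} gives
\[
F_I(\tilde y)+b_k\eta^2\le\Psi-R^2+4nNR\eta\le\Psi-R\eta\le\Psi-\eta^2 .
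\]

Otherwise $\Gamma<R^2=b_k\eta^2$. For every $j\notin I$ we have $F_{I\cup\{j\}}(y)\le\Psi-b_{k+1}\eta^2$. Therefore
\[
F_I(y)-F_{I\cup\{j\}}(y)\ge(b_{k+1}-b_k)\eta^2-\Gamma\ge\Bigl(\frac{52N^2}{\mu}-2\Bigr)R^2\ge\frac{50N^2R^2}{\mu}.
\]
Apply (PL) at $z$ with the blocks in $I\cup\{j\}$ free. It bounds the left side by $|p^j|^2/(2\mu)$, so $|p^j|\ge10NR$. Each bracket on the right of~\eqref{eq:step} is then at least $NR\ge\eta$. Also $|\nabla_jF(y)|\ge8R\ge\tau\eta$, so $\alpha_j\ge\underline\alpha$. At least one block lies outside $I$, and hence $F_I(\tilde y)\le F_I(y)-\underline\alpha\eta^2$.
\end{proof}

\section{Derivation of the Results in Section~\ref{sec:main}}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For use in Appendix~\ref{app:sensing} we prove a little more. We assume only (PL), and we allow the method to receive $g_t=Sh_t$ for any $h_t$ with
\begin{equation}
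\label{eq:graderr}
|h_t-\nabla F(y_t)|_\infty\le\eta_t .
\end{equation}
In the variables $y_t=Sx_t$ the update reads
\[
y_{t+1}^i=y_t^i-\eta_t\alpha_iu_t^i,\qquad u_t^i=\Phi_t(h^i)+w_t^i,\qquad \alpha_i=\frac{q_i^2\|h^i\|_t}{q_i\|h^i\|_t+c},
\]
with $\alpha_i=q_i$ if $c=0$.

The schedules in (a) and (b) meet the condition of Lemma~\ref{lem:sign}. For (b), this is because $K\ge B^2\ge1/(1-\beta_2)$ and $1-\beta_2^{1/4}\ge(1-\beta_2)/4$. Each step moves $y$ by at most $2B\sqrt d\,\eta_t$. With~\eqref{eq:graderr}, the lemma therefore applies to each $h^i$ with $\Lambda=3B\sqrt d$. Replacing $h_t^i$ by $\partial_iF(y_t)$ in its conclusion costs at most $(2B+\frac12)\eta_t$. Since $C_\beta\ge3$,
\begin{equation}
\label{eq:dead}
\partial_iF(y_t)\,u_t^i\ge\tfrac12|\partial_iF(y_t)|-\tau_0\eta_t,\qquad\tau_0=4B\sqrt d\,C_\beta .
\end{equation}
If $|\partial_iF(y_t)|\ge\tau_0\eta_t$, then $|h_t^i|\ge B\eta_t$, so $\|h^i\|_t\ge\eta_t$ by~\eqref{eq:B}. In that case $1/\alpha_i\le\sqrt\kappa+c\kappa/\eta_t$.

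Apply Lemma~\ref{lem:pot} with single coordinates as blocks, $N=2B$ and $\tau=\tau_0$. For $\Psi_t=\Psi(y_t,\eta_t)$ it gives
\begin{equation}
\label{eq:rec}
\Psi_{t+1}\le\max\Bigl\{\Psi_t-\frac{\eta_t^2}{\sqrt\kappa+c\kappa/\eta_t},\ K\eta_{t+1}^2\Bigr\}.
\end{equation}
If $c=0$, we may instead group coordinates with equal $q_i$. Summing~\eqref{eq:dead} over a group gives the hypothesis of Lemma~\ref{lem:pot} with $N=2B\sqrt d$ and $\tau=d\tau_0$. These two choices give the two bounds on $K$.

Part (a) follows from~\eqref{eq:rec} and $F\le\Psi\le F+K\eta^2$. For (b), we have $\Psi_1\le2K\eta_1^2$. The schedule gives $(2K-\kappa^{-1/2})\eta_t^2\le2K\eta_{t+1}^2$. So~\eqref{eq:rec} carries the bound $\Psi_t\le2K\eta_t^2$ from each step to the next.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wall}]
Choose $\eta_0$ with $\eta_0\sqrt{2K/\mu}\le0.05\min_j|y_\ast^j|$. By strong convexity and Theorem~\ref{thm:upper}(a), $e(s)\le0.05$ whenever $T\ge F(0)\eta^{-2}(n^{s/2}+cn^s/\eta)$. This gives the lower bounds on the wall.

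For the upper bounds, the weakest block must travel at least $0.95|y_\ast^n|$. If $c=0$, each of its coordinates moves by at most $B\eta\,n^{-s/2}$ per step. If $c>0$, each moves by at most $(\eta/c)\,n^{-s}\sup_t|\nabla F(y_t)|$. By Theorem~\ref{thm:upper}(a), $|\nabla F(y_t)|^2\le2F(y_t)\le2(F(0)+K\eta^2)$, uniformly in $s$. So that block's error exceeds $0.05$ for every $s$ above $2\log_nT+O(1)$ or $\log_nT+O(1)$, respectively.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dom}]
Put $y^i=x^i/\theta_i$ and $h^i=g^i/(H_{ii}\theta_i)$. Then $|h^i-y^i|\le\nu|y|_\infty$, and $y^i_{t+1}=y^i_t-\eta_tu^i_t/\theta_i$ with $u_t^i=\Phi_t(h^i)+w_t^i$. As $K'\ge B^2$, Lemma~\ref{lem:sign} applies with $\Lambda=4B$. Put $\tau=4BC_\beta$, so that $(1-\nu)K'=8\tau$. The lemma gives $u_t^i\sgn h_t^i\ge\frac14$ whenever $|h_t^i|\ge4\tau\eta_t$.

Assume $|y_t|_\infty\le K'\eta_t$, as holds at $t=1$. If $|y_t^i|\ge(K'-4\tau)\eta_t$, then $h_t^i\sgn y_t^i\ge4\tau\eta_t$. That coordinate moves toward $0$ by an amount in $[\eta_t/(4R),\,2B\eta_t]$, and does not cross $0$. Every other coordinate has $|y_{t+1}^i|\le(K'-4\tau+2B)\eta_t\le(K'-1)\eta_t$. In both cases $|y_{t+1}^i|\le(K'-\frac1{4R})\eta_t=K'\eta_{t+1}$. Finally, $|x|_\infty\le R|y|_\infty$.
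\end{proof}

\section{Derivation of Theorem~\ref{thm:sensing}}
\label{app:sensing}

\textbf{A model that does not depend on $s$.}
Put $E=UU^\top-M^\ast$ and write $\mathcal L=\frac12\ip{E,\mathcal AE}$, where $\mathcal A$ is a positive semidefinite operator on symmetric matrices. At $c=0$ Adam ignores the scale of the loss, so we may assume $\|\mathcal A\|\le\frac14$. By hypothesis $\ip{X,\mathcal AX}\ge\lambda|X|^2$ on $\mathcal T$ for some $\lambda>0$. Define
\[
J(Y)=QY^\top+YQ^\top,\qquad F(Y)=\tfrac12\ip{J(Y),\mathcal AJ(Y)},\qquad\nabla F(Y)=2\,\mathcal A(J(Y))\,Q .
\]
With columns as blocks, $F$ satisfies (PL). Let $K$ be its constant from Appendix~\ref{app:main}, with $d=VD$. The orthogonal projection of a symmetric $E$ onto $\mathcal T$ is $E^{\mathcal T}=J(Y(E))$, where $Y(E)=(I-\frac12QQ^\top)EQ$ and $|Y(E)|\le|E|$. Put $q_j=j^{-s/2}$, $q=q_D=\kappa^{-1/2}$ and
\[
\zeta=\min\bigl\{1/(4B\sqrt d),\ \tfrac14\sqrt{\lambda/K}\bigr\}.
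\]

\textbf{The factor stays near $Q\Sigma$.}
Let $Z_t=U_t-Q\Sigma$. The columns of $U_1$ are $\sqrt{\lambda_j}\,v_j$, for the top eigenpairs $(\lambda_j,v_j)$ of $M^\ast+E_1$. Weyl's inequality gives $|\sqrt{\lambda_j}-q_j|\le\eta_1/q_j$. Since $s\ge1$, the eigenvalue $q_j^2$ is at distance at least $q_j^2/(D+1)$ from the other eigenvalues of $M^\ast$. The Davis--Kahan bound in the form of~\cite{yws} says that, up to sign, a unit eigenvector changes by at most $2^{3/2}\|E_1\|_{\mathrm{op}}$ divided by this gap. Flipping the sign of a column of $U$ commutes with Adam, so we may choose the signs. Thus $|Z_1|\le C(D)\eta_1/q$.

The whole run moves $U$ by at most $B\sqrt d\sum_t\eta_t=4KB\sqrt d\,\eta_1/q$. Since $\eta_1\le\delta q^2$, a small enough $\delta$, independent of $s$, gives
\begin{equation}
\label{eq:Z}
|Z_t|\le\zeta q\qquad\text{for all }t .
\end{equation}

\textbf{The normal error is small.}
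Let $Z_t^\perp=(I-QQ^\top)Z_t$. Then
\[
E_t-E_t^{\mathcal T}=Z_t^\perp(Z_t^\perp)^\top,\qquad(I-QQ^\top)E_t^{\mathcal T}Q=Z_t^\perp(\Sigma+Z_t^\top Q).
\]
By~\eqref{eq:Z}, the last factor has smallest singular value at least $q/2$. So $|Z_t^\perp|\le2|E_t^{\mathcal T}|/q$, and
\begin{equation}
\label{eq:normal}
|E_t-E_t^{\mathcal T}|\le2\zeta|E_t^{\mathcal T}|,\qquad|E_t|\le2|E_t^{\mathcal T}| .
\end{equation}

\textbf{The run is a perturbed run on $F$.}
Put $h_t=\nabla\mathcal L(U_t)\Sigma^{-1}=2\,\mathcal A(E_t)(Q+Z_t\Sigma^{-1})$. Then $U_{t+1}=U_t-\eta_t\Phi_t(h)$, entry by entry. Expanding $U_tU_t^\top$ gives $E_t=J(Z_t\Sigma)+Z_tZ_t^\top$. The increment $N_t=Z_{t+1}Z_{t+1}^\top-Z_tZ_t^\top$ has $|N_t|\le2\zeta qB\sqrt d\,\eta_t\le q\eta_t/2$. Define
\[
y_1=Y(E_1),\qquad y_{t+1}=y_t-\eta_t\bigl(\Phi_t(h)+w_t\bigr)\Sigma,\qquad w_t=-\eta_t^{-1}Y(N_t)\Sigma^{-1}.
\]
Then $|w_t|\le\frac12$ and $J(y_t)=E_t^{\mathcal T}$ for all $t$. By~\eqref{eq:Z} and~\eqref{eq:normal},
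\[
|h_t-\nabla F(y_t)|\le\tfrac12\bigl(|E_t-E_t^{\mathcal T}|+\zeta|E_t|\bigr)\le2\zeta|E_t^{\mathcal T}| .
\]

We have $F(y_1)\le\eta_1^2$. Suppose $F(y_l)\le2K\eta_l^2$ for all $l\le t$. Then $|E_l^{\mathcal T}|\le2\sqrt{K/\lambda}\,\eta_l$, and the choice of $\zeta$ gives~\eqref{eq:graderr} for all $l\le t$. The proof of Theorem~\ref{thm:upper}(b) through step $t$ uses~\eqref{eq:graderr} only at these times, and gives $F(y_{t+1})\le2K\eta_{t+1}^2$. By induction and~\eqref{eq:normal}, $|E_t|\le4\sqrt{K/\lambda}\,\eta_t$ for all $t$. \qed

\section{Derivation of Theorem~\ref{thm:lower} and Corollary~\ref{cor:two}}
\label{app:lower}

\textbf{Normalization.}
Scaling $x$ and $\eta$ together, assume $\osc(x_1)=1$, so that $\eta_1\sigma\le\omega$. Put
\[
L=\ln(1/\sigma),\qquad\ell=\lceil3\sqrt L\,\rceil,\qquad G=e^\ell,\qquad\rho=\sqrt{2/\beta_2},\qquad R=G\rho^\ell .
\]
The theorem says nothing beyond $t=1$ unless $L>C^2$ and $\omega\le e^{-C\sqrt L}$. Taking $C$ large, we may therefore assume that $G$ exceeds any constant depending on $d$ and $\beta$, and that $\sigma\le\omega\le1/G$. Constants in $O(\cdot)$ depend only on $d$ and $\beta$.

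Let $\pi_i=r_i/\sum_jr_j$, $a_t=\pi^\top x_t$ and $h_t=Px_t$. Then $\Phi_t(g^i)=\Phi_t(h^i)$. Symmetry of $H$ gives $\pi^\top P=\pi^\top$, so $\pi^\top x$ is a weighted average of the entries of $Px$. By~\eqref{eq:omega},
\begin{equation}
\label{eq:slave}
|(Px)^i-\pi^\top x|\le\omega\osc(x)\qquad\text{for all }x\text{ and }i .
\end{equation}

\textbf{The gain grows at most geometrically.}
The entries of $h_1$ share a strict sign. So $a_1\ne0$, and $\Phi_1(h^i)=\sgn a_1$ for every $i$. Define the gain $\gamma_t=\eta_t/\|a\|_t$. The first step gives $|a_2-a_1|\ge\eta_1/2$, so $\max(|a_1|,|a_2|)\ge\eta_1/4$. Both weights in $\|a\|_2^2$ are at least $\rho^{-2}$, and $\|a\|_{t+1}^2\ge\rho^{-2}\|a\|_t^2$ for all $t$. Since the schedule is nonincreasing,
\begin{equation}
\label{eq:gain}
\gamma_2\le4\rho\le G,\qquad\gamma_{t+1}\le\rho\gamma_t .
\end{equation}

\textbf{Quiet windows are unlikely.}
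For $t\ge2$ with $\eta_{t+\ell}\ge GR\omega$, let $\mathcal Q_t$ be the event that
\[
\osc(x_k)\le2\quad\text{for all }k\le t+\ell,\qquad\text{and}\qquad G\le\gamma_k\le R\quad\text{for }t<k\le t+\ell .
\]
We claim that $\mathbb P(\mathcal Q_t)\le\sigma^3$.

On $\mathcal Q_t$, for $t<k\le t+\ell$, we have $\|a\|_k\ge G\omega$. By~\eqref{eq:slave}, $\|h^i-a\|_k\le2\omega$. With~\eqref{eq:B} and~\eqref{eq:diff} this gives
\begin{equation}
\label{eq:quiet}
\|h^i\|_k=\bigl(1+O(1/G)\bigr)\|a\|_k,\qquad|\Phi_k(h^i)-\Phi_k(a)|\le4B/G,\qquad|a_k|\le B\eta_k/G .
\end{equation}
For $t<k<t+\ell$, the last bound applies to both sides of the step $a_{k+1}=a_k-\eta_k\sum_i\pi_i(\Phi_k(h^i)+w_k^i)$. Hence $|\sum_i\pi_i\Phi_k(h^i)|\le2B/G+\sigma$. By the middle bound,
\begin{equation}
\label{eq:small}
\Phi_k(h^i)=O(1/G)\qquad\text{for all }i\text{ and }t<k<t+\ell .
\end{equation}

Choose $i_0$ with $\pi_{i_0}\ge1/d$, and fix all rounding errors except $w_t^{i_0}$. Take two values of it that both lead to $\mathcal Q_t$. Write $\delta$ for the difference between the two runs, and put $\Delta_k=|\delta a_k|$. The runs agree through $x_t$, and $\Delta_{t+1}\ge\eta_t|\delta w|/d$. We show by induction that
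\begin{equation}
\label{eq:cone}
|\delta x_k|_\infty\le3d\,\Delta_k,\qquad\Delta_k\ge\sqrt G\,\Delta_{k-1}\qquad\text{for }t<k\le t+\ell .
\end{equation}
This is clear for $k=t+1$. Suppose it holds up to some $k<t+\ell$. Applying~\eqref{eq:slave} to $\delta x_l$ gives $\delta h_l^i=\delta a_l+O(\Delta_l/G)$ for $l\le k$. Earlier differences are smaller by a factor of at least $\sqrt G$, so
\[
\ip{\delta h^i}_k=\chi_k\,\delta a_k+O(\Delta_k/\sqrt G),\qquad\|\delta h^i\|_k=O(\Delta_k),\qquad\chi_k=\frac{1-\beta_1}{1-\beta_1^k}\in[1-\beta_1,1].
\]
Insert these in the identity~\eqref{eq:diff}, using~\eqref{eq:quiet} for the first run and~\eqref{eq:small} for the second. We obtain
\[
\delta\Phi_k(h^i)=\frac{\chi_k\,\delta a_k+O(\Delta_k/\sqrt G)}{\|a\|_k}.
\]
Since $|\delta x_k|_\infty\le3d\,\gamma_k\Delta_k/G$, it follows that
\[
\delta x_{k+1}^i=\delta x_k^i-\eta_k\,\delta\Phi_k(h^i)=-\gamma_k\bigl(\chi_k\,\delta a_k+O(\Delta_k/\sqrt G)\bigr).
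\]
For large $G$, every coordinate of $\delta x_{k+1}$ thus lies between $\frac12$ and $\frac32$ times $-\gamma_k\chi_k\delta a_k$, and so does their average $\delta a_{k+1}$. Therefore $|\delta x_{k+1}|_\infty\le3\Delta_{k+1}$ and $\Delta_{k+1}\ge\frac12(1-\beta_1)G\Delta_k\ge\sqrt G\Delta_k$. This proves~\eqref{eq:cone}.

By~\eqref{eq:quiet}, $\Delta_{t+\ell}\le2B\eta_t/G$. Together with~\eqref{eq:cone}, this gives
\[
|\delta w|\le2Bd\,G^{-(\ell+1)/2}\le e^{-\ell^2/2}\le\sigma^4 .
\]
So the values of $w_t^{i_0}$ that lead to $\mathcal Q_t$ lie in an interval of length $\sigma^4$. Integrating over the other errors proves the claim. Since $1/\omega\le1/\sigma$, with probability at least $1-\sigma$ no $\mathcal Q_t$ with $t\le1/\omega$ occurs. We work on that event.

\textbf{Every step is slow.}
Let $t\le1/\omega$, and suppose $\osc(x_k)\le2$ for all $k\le t$. We show that
\begin{equation}
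\label{eq:slow}
\osc(x_{t+1}-x_t)\le10BGR\,\omega .
\end{equation}
For $t=1$, the left side is at most $2\sigma\eta_1\le2\omega$. If $\eta_t<GR\omega$, it is at most $4BGR\omega$.

In the remaining case we claim that $\gamma_t\le R$. Otherwise, let $t'\in[2,t]$ be the first time in that range with $\gamma_{t'}>R$. By~\eqref{eq:gain}, $t'\ge\ell+3$, and $G\le\gamma_k\le R$ for $t'-\ell\le k<t'$. Also $\eta_{t'-1}\ge\eta_t\ge GR\omega$. So $\mathcal Q_{t'-\ell-1}$ occurs, a contradiction. Now~\eqref{eq:diff} and~\eqref{eq:slave} give $\eta_t|\Phi_t(h^i)-\Phi_t(a)|\le4B\gamma_t\omega\le4BR\omega$ for every $i$. The left side of~\eqref{eq:slow} is therefore at most $8BR\omega+2\omega$, as required.

Since $\osc$ is a seminorm, induction gives $\osc(x_t-x_1)\le\frac12$ for all $t\le1/(20BGR\omega)$. Finally $GR=(e^2\rho)^\ell=\exp(O(\sqrt L))$. This proves Theorem~\ref{thm:lower}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:two}]
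\emph{Upper bounds.} In the separable case, use Proposition~\ref{prop:dom} with $R=1$, $\nu=0$ and $\eta_1=O(\sqrt\kappa)$. In the coupled case, use Theorem~\ref{thm:upper}(a) with a small constant step. In the rotated case, apply Theorem~\ref{thm:upper}(b) to $f$ itself, with $S=I$ and one level. Its strong convexity constant is of order $1/\kappa$, so $K=O(\kappa)$, and $O(\kappa\log\kappa)$ steps suffice.

\emph{Lower bounds.} Write $S=\diag(1,\kappa^{-1/2})$ and $H=QSWSQ^\top$, and apply Theorem~\ref{thm:lower} to $x-x_\ast=QS^{-1}(y-y_\ast)$. In two dimensions, \eqref{eq:omega} holds with equality for $\omega=\det H/(r_1r_2)$. Here $\det H\asymp1/\kappa$, and the first gradient is $-QSv$.

In the coupled case, flip a sign so that $W_{12}>0$. The first gradient then has entries of one sign. We have $r_1\asymp1$ and $r_2\asymp\kappa^{-1/2}$, so $\omega\asymp\kappa^{-1/2}$.

In the rotated case, flip signs so that the first column $Q_1$ of $Q$ is positive. As $\kappa\to\infty$, $H$ tends to $W_{11}Q_1Q_1^\top$ and the first gradient tends to $-v^1Q_1$. So the sign condition holds for large $\kappa$. Also $r_1,r_2\asymp1$, so $\omega\asymp1/\kappa$.

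In both cases the second column $Q_2$ has $\osc(Q_2)>0$, and
\[
\osc(x_1-x_\ast)=(1+o(1))\,\sqrt\kappa\,|y_\ast^2|\osc(Q_2).
\]
An error $e\le0.05$ would reduce this quantity by a factor $0.05+o(1)$. For large $\kappa$ we have $\sigma\le\omega\le\frac12$ and $\eta_1\sigma\le1/\kappa\le\omega\osc(x_1-x_\ast)$. Theorem~\ref{thm:lower} therefore gives $T(\kappa)\ge\omega^{-1}\exp(-O(\sqrt{\ln\kappa}))$.
\end{proof}

\end{document}
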